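# Adapting to Both Order and Window under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the latest value of a drifting groundtruth sequence from $n$ noisy observations. Baby et al. (2025) proved that Haar soft-thresholding comes within a factor $O(\log n\sqrt{\log\log n})$ of an ideal moving-average benchmark, and left the choice of wavelet system open. We first remove the factor $\log n$. We then compete with a stronger oracle, which chooses both a window and a polynomial order up to $K$, and determine the best possible factor up to absolute constants. At fixed confidence it is
$$\sqrt{\log\log n}+\min\Big\{K,\ \frac{\log N}{\log\log N},\ n^{1/4}\Big\},\qquad N=\frac{M\sqrt n}{\sigma},$$
where $M$ bounds the groundtruth and $\sigma$ is the noise level. Thus a growing number of orders costs no more than moving averages alone. For bounded sequences, all orders together cost $\Theta(\log n/\log\log n)$. The upper bound follows from a point-wise oracle inequality in which the costs of the unknown window and the unknown order add rather than multiply. We also apply this inequality to binary classification under distribution shift.

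## 1 Introduction

When the distribution of the data changes over time, older observations reduce the variance of an estimate but increase its bias. How much of the past is useful depends on the drift, which is rarely known.

Concretely, we observe $y_t=\theta_t+\epsilon_t$ for $t\in[n]:=\{1,\dots,n\}$, where $t=1$ is the most recent time. The $\epsilon_t$ are independent and $\sigma$-sub-gaussian, meaning $Ee^{u\epsilon_t}\le e^{u^2\sigma^2/2}$ for all $u$, and $\sigma>0$ is known. The goal is to estimate $\theta_1$. We write $\bar v_t=(v_1+\dots+v_t)/t$ for any sequence $v$, and $\vee,\wedge$ for maximum and minimum.

The usual benchmark is the best moving average:
$$U^*:=\min_{r\in[n]}\Big\{\max_{t\in\{1,2,4,\dots\}\cap[r]}|\bar\theta_t-\theta_1|\ \vee\ \frac{\sigma}{\sqrt r}\Big\}.$$
The main theorem of Baby et al. (2025, Theorem 2) bounds the error of Haar soft-thresholding by $\kappa U^*$ with probability $1-\delta$, where $\kappa\asymp\log n\sqrt{\log(\log n/\delta)}$. Earlier, Mazzetto and Upfal (2023) gave a window-selection rule whose error is of order
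$$\min_{r\in[n]}\Big\{\max_{t\le r}|\theta_t-\theta_1|+\sigma\sqrt{\log(\log(r+1)/\delta)/r}\Big\}.\tag{1}$$

Both benchmarks treat any trend as bias. For $\theta_t=t/n$ and $\sigma=1$ they are at least of order $n^{-1/3}$, while a linear fit has error $O(n^{-1/2})$. Higher-order methods remove such trends, but an order-$k$ fit on $r$ points has noise of order $\sigma k/\sqrt r$ at the endpoint. So the order must be chosen along with the window. Baby et al. list the principled selection of a wavelet system as an open problem. We answer the version in which the quantity to be selected is the polynomial order, that is, the number of vanishing moments.

Our contributions are as follows.

- We show that the Haar algorithm of Baby et al., unchanged, satisfies their bound without the factor $\log n$ (Theorem 1).
- We give an algorithm that competes with all windows and all orders up to $K$, with an absolute constant. The costs of the two unknowns are additive (Theorem 2), and each is necessary (Theorem 3).
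- We determine the optimal factor against this oracle in terms of $n$, $K$, $M/\sigma$ and $\delta$ (Theorem 4). For bounded sequences, the factor for all orders is smaller than the factor $\kappa$ above for order one.
- We obtain excess risk bounds for classification that adapt to the order of the drift (Corollary 5).

Section 2 contains the algorithm and upper bounds, and Section 3 the lower bounds and the optimal factor. Section 4 treats classification. Related work, preliminaries and proofs are in the appendices.

## 2 Estimation Under a Shift of Unknown Order

Throughout, "power of two" includes $1$, and
$$\ell_r:=2\log\log_2(4r),\qquad L:=\log(4/\delta),\qquad \delta\in(0,1).$$
Both $\ell_r$ and $L$ are at least $\log4>1$. The letters $c,C,n_0$ denote absolute constants.

### 2.1 Algorithm

If $\theta_t$ is a polynomial in $t$ of degree less than $k$, so is $\bar\theta_t$, and $\bar\theta_1=\theta_1$. We can therefore cancel a trend by extrapolating $k$ moving averages to window length one. The window lengths come from one of two node sequences:
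$$\text{dyadic: } x_k=2^{k-1},\qquad\qquad \text{quadratic: } x_k=1+(k-1)^2\in[k^2/2,\,k^2].$$
Dyadic nodes use only the windows that appear in $U^*$. Quadratic nodes give the optimal dependence on the order.

Let $s,r$ be powers of two with $r\le n$. If $r>s$, let $T_{s,r}(v)$ be the value at $t=1$ of the Lagrange interpolating polynomial through the points
$$(t_j,\bar v_{t_j}),\qquad t_j=(r/s)x_j,\quad\text{for all $j$ with } x_j\le s.$$
If $r\le s$, let $T_{s,r}(v)=v_1$. Thus $r$ is the window and $s$ determines the order. We write $(s',r')\preceq(s,r)$ when $s'\ge s$ and $r'\le r$.

> **Algorithm 1: Order-and-Window Selection**
>
> **Input:** data $y$, noise level $\sigma$, failure probability $\delta$, maximal order $K$, node sequence.
>
> 1. Let $H$ be the least power of two with $H\ge x_K$. Let $\mathcal A$ be the set of pairs $a=(s,r)$ of powers of two with $s\le H$, $r\le n$ and $s\ell_r\ge H$. For each $a\in\mathcal A$, compute $T_a:=T_{s,r}(y)$ and $\eta_a:=12\sigma\sqrt{2(s\ell_r+HL)/r}$.
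> 2. *Retain* $a\in\mathcal A$ if $|T_a-T_{a'}|\le4\eta_{a'}$ for every $a'\preceq a$ in $\mathcal A$.
> 3. For each ordered pair of retained candidates $a=(s,r)$ and $a'=(s',r')$, let $D=|T_a-T_{a'}|$. *Mark* $a$ if $D>13(\eta_a\vee\eta_{a'})$ and $|T_a-T_{(H,r\wedge r')}|\ge D/2$.
> 4. Take the estimate $T_a$ of a retained, unmarked candidate with the smallest $\eta_a$, or $y_1$ if there is none. Return its projection onto $[y_1-2\sigma\sqrt L,\ y_1+2\sigma\sqrt L]$.

Step 2 is Lepski's rule on a partial order. It cannot compare a low order on a short window with a high order on a long window. Step 3 settles these conflicts by consulting the highest-order estimate on the shorter window. The algorithm uses $O(n)+\mathrm{poly}(K,\log n)$ arithmetic operations.

### 2.2 Analysis

Let $S(r):=\{2^ix_j:i\ge0,\ j\ge1\}\cap[r]$. The bias of order $k$ on window $r$ is
$$B_k(r):=\min_{\deg q<k,\ q(1)=\theta_1}\ \max_{t\in S(r)}|\bar\theta_t-q(t)|.$$
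We write $B_k(r;\theta)$ when the sequence needs to be named. For every polynomial $p$ of degree less than $k$ with $p(1)=\theta_1$, the choice $q(t)=\bar p_t$ gives
$$B_k(r)\le\max_{t\le r}|\theta_t-p(t)|.\tag{2}$$
With dyadic nodes, $\min_r\{B_1(r)\vee\sigma/\sqrt r\}$ is exactly $U^*$.

We begin with the algorithm of Baby et al., which soft-thresholds the Haar coefficients of $y$ at level $\lambda$ and returns the reconstruction at time $1$.

**Theorem 1.** *Let $n$ be a power of two, let the nodes be dyadic, and let $\lambda\ge\frac43\sigma\sqrt{2\log(2\log_2(2n)/\delta)}$. With probability at least $1-\delta$, Haar soft-thresholding satisfies*
$$|\hat\theta_1-\theta_1|\le\min_{r\in[n]}\Big\{69B_1(r)+\frac{9\lambda}{\sqrt r}\Big\}\le\Big(69+\frac{9\lambda}{\sigma}\Big)U^*.$$

Their threshold $\lambda=2\sigma\sqrt{2\log(\log n/\delta)}$ meets the condition for $n\ge32$. Hence their $\kappa$ can be replaced by $O(\sqrt{\log(\log n/\delta)})$, the factor already known for window selection. The next theorem improves the benchmark itself.

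**Theorem 2.** *For either node sequence and all $n,K\ge1$ and $\theta\in\mathbb R^n$, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$|\hat\theta_1-\theta_1|\le900\min_{k\le K,\ r\le n}\left\{B_k(r)\ \vee\ \sigma\sqrt{\frac{x_k\ell_r+x_KL}{r}}\right\}\tag{3}$$
*and $|\hat\theta_1-\theta_1|\le4\sigma\sqrt L$.*

With dyadic nodes, the terms $k=1$ alone give the bound $900\sqrt{\ell_n+2^{K-1}L}\;U^*$. With quadratic nodes, the noise term in (3) is at most
$$\sigma\,\frac{k\sqrt{\ell_r}+K\sqrt L}{\sqrt r}.$$
The iterated logarithm multiplies only the order $k$ that the groundtruth needs. In comparison, applying Lepski's rule to the order-$K$ estimates alone gives the product $\sigma K\sqrt{(\ell_r+L)/r}$, even for a locally constant groundtruth. The two bounds have the same order when $K$ is bounded, so the gain concerns growing $K$.

For example, fix $\delta$ and $\sigma$, and take quadratic nodes with $K=\lceil\sqrt{\ell_n}\rceil$. By (2), the terms $k=1$ recover (1) with $\log\log n$ in place of $\log\log r$. If $\theta_t=f(t/n)$ with $f\in C^k[0,1]$, Taylor's theorem shows that the same estimator has error $O((\log\log n/n)^{k/(2k+1)})$. This holds for every fixed $k$.

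## 3 Effect of the Unknown Order on the Estimation Error

We now show that both parts of the noise term in (3) are needed.

**Theorem 3.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Fix either node sequence and any estimator $\hat\theta_1$.*

*(a) Let $n\ge n_0$ and $x_k\le\sqrt n$. There are $r\in[n]$ and $\theta\in[-\sigma,\sigma]^n$ with $B_k(r;\theta)=0$ for which the error exceeds $\frac{\sigma}{16}\sqrt{x_k\ell_n/r}$ with probability at least $1/4$.*

*(b) Let $\delta\le1/8$, and let $r$ be a power of two with $x_K\le r\le n$. There are $\theta,\theta'$ with $B_K(n;\theta)=0$ and $B_1(r;\theta')=0$ such that, under at least one of them, the error exceeds $\frac\sigma9\sqrt{x_KL/r}$ with probability greater than $\delta$.*

To interpret (b), take $r\le cn/\ell_n$. An estimator that satisfies (3) at order $K$ and window $n$ is accurate on $\theta$, so the large error must occur on $\theta'$. It therefore pays for order $K$ on a groundtruth that needs only order one. With dyadic nodes this cost grows like $2^{K/2}$. A polynomial dependence on $K$ is thus impossible if the bias is measured on dyadic windows only.

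For the rest of this section the nodes are quadratic. For $K\in\mathbb N\cup\{\infty\}$, define
$$U_K(\theta):=\min_{k\le K,\ r\le n}\Big\{B_k(r)\vee\frac{\sigma k}{\sqrt r}\Big\}.$$
For $M\in[\sigma,\infty]$, let $\kappa^*$ be the infimum of all $\kappa$ for which some estimator satisfies
$$\Pr\big(|\hat\theta_1-\theta_1|\le\kappa\,U_K(\theta)\big)\ge1-\delta$$
for all $\theta$ with $\|\theta\|_\infty\le M$ and all independent $\sigma$-sub-gaussian noise. Put
$$N=\frac{M\sqrt n}\sigma,\qquad\Lambda=\frac{\log N}{\log\log N},\qquad h_*=\min\{K,\ \Lambda,\ n^{1/4}\},$$
with $\Lambda=\infty$ when $M=\infty$.

**Theorem 4.** *For all $n\ge n_0$, $e^{-\sqrt n}\le\delta\le1/8$, and all $K$ and $M$ as above,*
$$c\big(\sqrt{\ell_n}+h_*\sqrt L\big)\le\kappa^*\le C\big(\sqrt{\ell_n}+h_*\sqrt L\big).$$
*For every integer $h\ge h_*$, Algorithm 1 with maximal order $h$ attains the factor $C(\sqrt{\ell_n}+h\sqrt L)$.*

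At fixed $\delta$, this gives the following regimes.

| Orders available to the oracle | Groundtruth | Optimal factor |
|---|---|---|
| $K\le\sqrt{\log\log n}$ | any $M\in[\sigma,\infty]$ | $\Theta(\sqrt{\log\log n})$ |
| $\sqrt{\log\log n}\le K\le\log n/\log\log n$ | any $M\in[\sigma,\infty]$ | $\Theta(K)$ |
| all orders | $1\le M/\sigma\le n^{O(1)}$ | $\Theta(\log n/\log\log n)$ |
| all orders | $M=\infty$ | $\Theta(n^{1/4})$ |

The factor stops growing at $\Lambda$ because a bounded polynomial of any degree is close to one of degree about $\Lambda$ on a suitably shorter window. Knowledge of $M$ is not needed, as Appendix E shows.

## 4 Learning Under a Shift of Unknown Order

Let $(X_t,Y_t)\sim D_t$, $t\in[n]$, be independent, with binary labels. Let $\mathcal F$ be a class of classifiers of VC dimension $d\ge1$, assumed countable to avoid measurability questions. Put $y_t^f=\mathbb I\{f(X_t)\ne Y_t\}$ and $\theta^f_t=Ey^f_t$, so that $\theta_1^f$ is the current risk of $f$.

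Run Algorithm 1 with quadratic nodes on the vectors $y_t=(y^f_t)_{f\in\mathcal F}$. Read $|\cdot|$ as the supremum over $f$, and project coordinate-wise in Step 4. Use $\sigma=\sqrt2$ and failure parameter $\delta e^{-c_0^2d}$, where $c_0$ is the absolute constant in Appendix F. Let $\hat f$ minimize $\hat\theta_1^f$, which takes finitely many values.

**Corollary 5.** *With probability at least $1-\delta$,*
$$\theta_1^{\hat f}-\inf_{f\in\mathcal F}\theta_1^f\le C\min_{k\le K,\ r\le n}\left\{\sup_{f\in\mathcal F}B_k(r;\theta^f)+\frac{k\sqrt{\ell_r}+K\sqrt{d+\log(4/\delta)}}{\sqrt r}\right\}.$$

For $K=1$ this recovers the classification bound of Mazzetto and Upfal (2023). For fixed $K$, suppose that $\theta^f_t=g_f(t/n)$, where the $g_f$ have uniformly bounded $k$-th derivatives and $k\le K$. The bound is then $\tilde O((d/n)^{k/(2k+1)})$, whereas order-one bounds give $\tilde O((d/n)^{1/3})$. Each supremum in the algorithm takes two weighted ERM calls, so we do not keep the single-call property of Baby et al.

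## 5 Conclusion, Limitations and Future Work

We removed the factor $\log n$ from the point-wise bound for Haar soft-thresholding and found the optimal factor for adapting to order and window together.

Our constants are conservative, we have not run experiments, and the noise level must be known. The benchmark covers polynomial trends of every order, but not sparsity in an arbitrary wavelet basis. Finally, Algorithm 1 is discontinuous in the data. A soft-thresholding rule satisfying (3) would be more convenient for gradient-based training.

## References

- D. Baby, Y. Tang, H. D. Nguyen, Y.-X. Wang, R. Pyati (2025). Adaptive estimation and learning under temporal distribution shift. *ICML*. arXiv:2505.15803.
- K. Bertin, N. Klutchnikoff (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
- L. Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
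- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- T. T. Cai, M. G. Low (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33.
- D. L. Donoho (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* 41.
- J. Fan, I. Gijbels (1995). Adaptive order polynomial fitting: bandwidth robustification and bias reduction. *J. Comput. Graph. Statist.* 4.
- A. Goldenshluger, O. Lepski (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.
- A. Goldenshluger, A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.
- E. Han, C. Huang, K. Wang (2024). Model assessment and selection under temporal distribution shift. *ICML*. arXiv:2402.08672.
- P. G. Hoel, A. Levine (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35.
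- G. Kerkyacharian, O. Lepski, D. Picard (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121.
- O. Lepski, E. Mammen, V. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25.
- G. H. Low, V. Kliuchnikov, N. Wiebe (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
- A. Mazzetto, E. Upfal (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.
- V. Spokoiny (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Related Work

**Estimation under drift.** The closest works are Baby et al. (2025), who use the estimator of Donoho (1995), and the rolling-window methods of Mazzetto and Upfal (2023) and Han et al. (2024). Their window benchmarks have order one. Baby et al. also bound the error in terms of the coefficients in a wavelet system fixed in advance.

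**Adaptive local polynomials.** Point-wise window selection at a fixed order is classical (Goldenshluger and Nemirovski, 1997; Lepski et al., 1997), with constants that depend on the order. Fan and Gijbels (1995) select the order from the data. For density estimation, Bertin and Klutchnikoff (2026) select from a chain of degree–bandwidth pairs and obtain rates for each fixed smoothness. To our knowledge, the additive bound (3) and the optimal factor in Theorem 4 are new.

**Techniques.** Comparing unordered estimators through an auxiliary one follows Kerkyacharian et al. (2001) and Goldenshluger and Lepski (2008). Selection by pairwise tests is in the spirit of Birgé (2006). Our addition is an analysis of Step 3 that needs a union bound only over a deterministic antichain. The estimates $T_{s,r}$ are Richardson extrapolations, and the benefit of Chebyshev-like nodes for extrapolation is well known (Hoel and Levine, 1964; Low et al., 2019). Theorem 3(a) uses the standard mixture over scales (Spokoiny, 1996). Theorem 3(b) is a two-point argument of the kind formalized by the between-class modulus of Cai and Low (2005).

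## Appendix B: Preliminaries

For real $m\in(0,n]$, let $\xi(m):=\max\{|\bar\epsilon_t|:t\in[n],\ t\ge m\}$. This is non-increasing in $m$.

**Lemma 6.** *For $z>0$, $\Pr(\xi(m)>z)\le2e^{-mz^2/(2\sigma^2)}$.*

*Proof.* The process $\exp\big((zt\bar\epsilon_t-tz^2/2)/\sigma^2\big)$ is a nonnegative supermartingale starting from $1$. If $\bar\epsilon_t>z$ for some $t\ge m$, it exceeds $e^{mz^2/(2\sigma^2)}$. Apply Ville's maximal inequality, and repeat for $-\epsilon$. ∎

**Lemma 7.** *Let $p_0,\dots,p_{k-1}$ be the Lagrange basis for the nodes $0^2,1^2,\dots,(k-1)^2$. For all $z\in\mathbb C$,*
$$\sum_j|p_j(z)|\le\cosh\big(\pi\sqrt{|z|}\big).$$

*Proof.* The case $z=0$ is trivial, so let $|z|=v^2$ with $v>0$. Euler's product for $\sinh$ bounds the numerator of $p_j$:
$$\prod_{i\ne j}|z-i^2|\le\frac{v^2}{v^2+j^2}\prod_{i=1}^{k-1}(v^2+i^2)\le\frac{v^2}{v^2+j^2}\,((k-1)!)^2\,\frac{\sinh\pi v}{\pi v}.$$
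The denominator $\prod_{i\ne j}|j^2-i^2|$ equals $((k-1)!)^2$ for $j=0$. For $j\ge1$ it equals $\frac12(k-1-j)!\,(k-1+j)!\ge\frac12((k-1)!)^2$. Hence
$$\sum_j|p_j(z)|\le\frac{\sinh\pi v}{\pi v}\Big(1+2\sum_{j\ge1}\frac{v^2}{v^2+j^2}\Big)=\frac{\sinh\pi v}{\pi v}\,\pi v\coth\pi v=\cosh\pi v.\qquad∎$$

**Lemma 8.** *We have $|T_{s,r}(\epsilon)|\le12\,\xi(r/s)$. If $x_k\le s$, then $|T_{s,r}(\theta)-\theta_1|\le12B_k(r)$.*

*Proof.* Both claims are immediate for $r\le s$. Otherwise $T_{s,r}(v)=\sum_jw_j\bar v_{t_j}$, where
$$w_j=\prod_{i\ne j}\frac{s/r-x_i}{x_j-x_i},\qquad t_j\in S(r),\qquad t_j\ge r/s.$$
For quadratic nodes, Lemma 7 at $z=s/r-1$ gives $\sum_j|w_j|\le\cosh\pi<12$. For dyadic nodes, $\prod_{l\ge1}(1-2^{-l})\ge1/4$ gives
$$|w_j|\le\prod_{i\ne j}\frac{x_i}{|x_i-x_j|}\le4\prod_{l=1}^{j-1}\frac1{2^l-1},$$
so $\sum_j|w_j|\le4(1+1+\frac13+\frac19+\cdots)=10$. This proves the first claim.

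If $x_k\le s$, there are at least $k$ nodes. The polynomial $q$ attaining $B_k(r)$ then satisfies $\sum_jw_jq(t_j)=q(1)=\theta_1$. Thus $T_{s,r}(\theta)-\theta_1=\sum_jw_j(\bar\theta_{t_j}-q(t_j))$, which gives the second claim. ∎

## Appendix C: Proof of Theorem 2

For $a\in\mathcal A$, let $b_a=T_a(\theta)-\theta_1$. Since $\ell_{2r}\le2\ell_r$, the relation $a'\preceq a$ implies $\eta_{a'}\ge\eta_a$. Also, $(H,r)\in\mathcal A$ for every power of two $r\le n$. Call $a$ *good* if $|b_{a'}|\le\eta_a$ for all $a'\preceq a$ in $\mathcal A$.

**Part 1: a good candidate.** Let $(k,r)$ attain the minimum in (3). Put $B=B_k(r)$ and $\phi(\rho)=\sigma\sqrt{(x_k\ell_\rho+x_KL)/\rho}$.

Let $r^*\le r$ be the largest power of two such that $r^*=1$ or $\phi(r^*)\ge B$. Let $s^*$ be the least power of two that is at least $x_k\vee(H/\ell_{r^*})$. Then $s^*\le H$ and $a^*:=(s^*,r^*)\in\mathcal A$. Write $\eta^*=\eta_{a^*}$. From $x_K\le H<2x_K$ and $L\ge1$,
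$$x_k\ell_{r^*}+x_KL\le s^*\ell_{r^*}+HL\le2x_k\ell_{r^*}+3HL\le6(x_k\ell_{r^*}+x_KL).$$
Hence $12\phi(r^*)\le\eta^*\le12\sqrt{12}\,\phi(r^*)$.

The candidate $a^*$ is good. If $r^*=1$, every $a'\preceq a^*$ has $b_{a'}=0$. Otherwise Lemma 8 and the monotonicity of $B_k(\cdot)$ give $|b_{a'}|\le12B\le\eta^*$.

If $2r^*>r$, then $\phi(r^*)\le\sqrt2\phi(r)$. If $2r^*\le r$, maximality gives $\phi(r^*)\le\sqrt2\phi(2r^*)<\sqrt2B$. In both cases,
$$\eta^*\le60\,(B\vee\phi(r)).\tag{4}$$

**Part 2: the probability bound.** Let $\mathcal B=\{a\in\mathcal A:|b_a|>10\eta_a\}$, and let $\mathcal M$ be its set of $\preceq$-minimal elements. Both sets are deterministic. Define the events
$$E_1:\quad\xi(m)\le\sigma\sqrt{2(\ell_m+L)/m}\quad\text{for all powers of two } m\le n,$$
$$E_2:\quad12\,\xi(\rho/H)\le\eta_{(s,\rho)}\quad\text{for all }(s,\rho)\in\mathcal M\cup\{a^*\}.$$
By Lemma 6, $\Pr(E_1^c)\le2e^{-L}\sum_{i\ge0}(i+2)^{-2}\le2e^{-L}\cdot0.65$. By the same lemma, the condition in $E_2$ fails at $(s,\rho)$ with probability at most $2e^{-L}e^{-s\ell_\rho/H}$.

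Distinct elements of $\mathcal M$ are incomparable. They can therefore be listed as $(s_0,\rho_0),(s_1,\rho_1),\dots$ with both coordinates strictly increasing. Then $s_i\ell_{\rho_i}\ge2^is_0\ell_{\rho_0}\ge2^iH$, and so
$$\Pr(E_2^c)\le2e^{-L}\Big(e^{-1}+\sum_{i\ge0}e^{-2^i}\Big)\le2e^{-L}\cdot0.9.$$
Thus $E_1\cap E_2$ has probability at least $1-4e^{-L}=1-\delta$. We work on this event from now on.

For $a=(s,\rho)\in\mathcal A$, apply Lemma 8 and $E_1$ with $m=1\vee(\rho/s)$. Since $\xi(\rho/s)=\xi(m)$ and $\rho/s\le m\le\rho$,
$$|T_a-\theta_1-b_a|\le12\sigma\sqrt{2s(\ell_\rho+L)/\rho}\le\eta_a.\tag{5}$$
In particular, $|T_{a^*}-\theta_1|\le2\eta^*$.

**Part 3: $a^*$ is retained.** For $a'\preceq a^*$, goodness and (5) give $|T_{a^*}-T_{a'}|\le3\eta^*+\eta_{a'}\le4\eta_{a'}$.

**Part 4: $a^*$ is not marked.** Let $a=(s,\rho)$ be retained, with $D=|T_a-T_{a^*}|>13(\eta_a\vee\eta^*)$. Put $\rho'=\rho\wedge r^*$. Since $(H,\rho')\preceq a^*$, goodness and Lemma 8 give
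$$|T_{a^*}-T_{(H,\rho')}|\le3\eta^*+12\,\xi(\rho'/H).\tag{6}$$

*Case (a): $\rho\ge r^*$.* By $E_2$ at $a^*$, the right side of (6) is at most $4\eta^*<D/2$.

*Case (b): $\rho<r^*$.* By (5), $|b_a|\ge D-2\eta^*-\eta_a>10\eta_a$, so $a\in\mathcal B$. Choose $a^\circ=(s^\circ,\rho^\circ)\in\mathcal M$ with $a^\circ\preceq a$. Because $a$ is retained,
$$|T_a-\theta_1|\ge|T_{a^\circ}-\theta_1|-4\eta_{a^\circ}\ge|b_{a^\circ}|-5\eta_{a^\circ}>5\eta_{a^\circ}.$$
On the other hand, $|T_a-\theta_1|\le D+2\eta^*<15D/13$. Hence $\eta_{a^\circ}<3D/13$. Since $\rho'=\rho\ge\rho^\circ$, the event $E_2$ gives
$$12\,\xi(\rho'/H)\le12\,\xi(\rho^\circ/H)\le\eta_{a^\circ}<3D/13.$$
So the right side of (6) is less than $6D/13<D/2$.

**Part 5: conclusion.** By Parts 3 and 4, the algorithm selects a retained, unmarked $\hat a$ with $\eta_{\hat a}\le\eta^*$. Suppose $D=|T_{\hat a}-T_{a^*}|>13\eta^*$. By the triangle inequality, one of these two estimates is at distance at least $D/2$ from the estimate consulted in Step 3. That candidate would be marked, a contradiction. Hence $|T_{\hat a}-\theta_1|\le15\eta^*$.

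On $E_1$ we have $|\epsilon_1|\le2\sigma\sqrt L$, because $\ell_1\le L$. So $\theta_1$ lies in the interval of Step 4. The projection cannot increase the error, and it leaves an error of at most $4\sigma\sqrt L$. Together with (4), this proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Both parts use a bump of width about $r/x_k$ that has no order-$k$ bias on the window $r$.

**Lemma 9.** *Let $r$ be a power of two with $x_k\le r\le n$, and put $m=2r/x_k$. There are a polynomial $P$ of degree less than $k$ and a vector $g\in\mathbb R^n$ such that*
$$g_1=1,\qquad|g_t|\le1\wedge\frac m{t-1}\ \ (t\ge2),\qquad\bar g_t=\bar P_t\ \ (t\in S(r)).$$
*For quadratic nodes, $|P(t)|$ and $|P(t)-g_t|$ are also at most $(4n/r)^{k-1}$ on $[n]$.*

*Proof.* *Quadratic nodes.* We use the Fejér kernel. Let $\mathsf C_{k-1}$ be the Chebyshev polynomial of the second kind. With $w=(t-1)/r$, set
$$P(t)=k^{-2}\,\mathsf C_{k-1}\big(\sqrt{1-w}\big)^2,\qquad g_t=P(t)\,\mathbb I\{t\le r\}.$$
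Since $\mathsf C_{k-1}^2$ is even, $P$ is a polynomial of degree $k-1$, and $P(1)=1$. For $w=\sin^2\varphi\in(0,1]$,
$$0\le P(t)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}\le1\wedge\frac r{k^2(t-1)},$$
and $r/k^2\le m$. For $w>1$, use $\mathsf C_{k-1}(z)=\sum_{j=0}^{k-1}\zeta^{k-1-2j}$, where $\zeta^{\pm1}=z\pm\sqrt{z^2-1}$. When $z^2=1-w$ we have $|\zeta^{\pm1}|\le2\sqrt w$. Hence $|P(t)|\le(4w)^{k-1}\le(4n/r)^{k-1}$. Finally, $P(t)-g_t$ is either $0$ or $P(t)$.

*Dyadic nodes.* Here $m\ge2$ is a power of two. Set
$$Q(t)=\prod_{j=0}^{k-2}\frac{2^jm-t}{2^jm-1},\qquad P(t)=tQ(t)-(t-1)Q(t-1).$$
Then $\deg P<k$ and $\bar P_t=Q(t)$. Let $g_1=1$, let $g_t=2Q(2u)-Q(u)$ on $(u,2u]$ for each power of two $u<r$, and let $g_t=0$ for $t>r$. Telescoping gives $\bar g_t=Q(t)$ on $S(r)$. On $[1,m]$, $Q$ is non-increasing with values in $[0,1]$. It vanishes at every power of two in $[m,r]$. Therefore $|g_t|\le\mathbb I\{t\le m\}$. ∎

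Every multiple of $g$ has $B_k(r)=0$. For two such vectors with parameters $m\le m'$, comparison with an integral gives
$$|\langle g,g'\rangle|\le1+\int_0^\infty\Big(1\wedge\frac mu\Big)\Big(1\wedge\frac{m'}u\Big)du\le m\Big(3+\log\frac{m'}m\Big).\tag{7}$$
In particular, $\|g\|_2^2\le3m$.

**Proof of (a).** Let $J=\lfloor\frac12\sqrt{\log_2n}\rfloor$ and $r_j=2^{\lfloor\log_2n\rfloor-jJ}$ for $j\in[J]$. Then $m_j:=2r_j/x_k\ge n^{1/4}\ge2$, so Lemma 9 provides a vector $g^j$ for each $r_j$. Put
$$\theta^j=\alpha_jg^j,\qquad\alpha_j=\sigma\sqrt{\frac{\log J}{6m_j}}=\sigma\sqrt{\frac{x_k\log J}{12r_j}}.$$
For large $n$, $\|\theta^j\|_\infty\le\sigma$. Also put $\theta^0=0$, $r_0=n$ and $\alpha_0=\sigma\sqrt{x_k\log J/(12n)}$, so that $\alpha_0\le\alpha_j$ for all $j$.

By (7), $\|\theta^j\|_2^2/\sigma^2\le\frac12\log J$, and for distinct $i,j\in[J]$,
$$|\langle\theta^i,\theta^j\rangle|/\sigma^2\le\omega_J:=2^{-J/2}(3+J^2)\log J\longrightarrow0.$$
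Let $\mathbb P_j$ be the law of $y$ under $\theta^j$, and let $\bar{\mathbb P}=J^{-1}\sum_{j=1}^J\mathbb P_j$. Then
$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)=J^{-2}\sum_{i,j=1}^Je^{\langle\theta^i,\theta^j\rangle/\sigma^2}\le J^{-1/2}+e^{\omega_J}.$$
For $n\ge n_0$, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is therefore at most $1/2$.

The event $G=\{|\hat\theta_1|\ge\alpha_0/2\}$ thus satisfies $\mathbb P_0(G)+\bar{\mathbb P}(G^c)\ge1/2$. So for some $j\in\{0,\dots,J\}$, the error under $\theta^j$ is at least $\alpha_j/2$ with probability at least $1/4$. For large $n$ we have $\log J\ge\ell_n/5$, which gives $\alpha_j/2>\frac\sigma{16}\sqrt{x_k\ell_n/r_j}$. ∎

**Proof of (b).** Apply Lemma 9 with $k=K$, and set
$$\alpha=\frac\sigma3\sqrt{L/m},\qquad\theta_t=\alpha P(t),\qquad\theta'_t=\alpha(P(t)-g_t).\tag{8}$$
Then $B_K(n;\theta)=0$ and $\theta_1=\alpha$. Also $\bar\theta'_t=0$ on $S(r)$, so $\theta'_1=0$ and $B_1(r;\theta')=0$.

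The Kullback–Leibler divergence between the two laws is $\mathrm{KL}=\alpha^2\|g\|_2^2/(2\sigma^2)\le L/6$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
$$\mathbb P_\theta(\hat\theta_1\le\alpha/2)+\mathbb P_{\theta'}(\hat\theta_1>\alpha/2)\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12(\delta/4)^{1/6}>2\delta,$$
where the last step uses $\delta\le1/8$. On each of these events the error is at least $\alpha/2=\frac{\sigma}{6\sqrt2}\sqrt{x_KL/r}>\frac\sigma9\sqrt{x_KL/r}$. ∎

## Appendix E: Proof of Theorem 4

The nodes in this appendix are quadratic. We first show that a high order can be exchanged for a shorter window.

**Lemma 10.** *Let $\|\theta\|_\infty\le M$ with $\sigma\le M<\infty$. Let $h\le k$ be positive integers, let $k^2\le r\le n$, and put $u=B_k(r)\vee\sigma k/\sqrt r$. There is $r'\in[r]$ with*
$$B_h(r')\le9u,\qquad\frac{\sigma h}{\sqrt{r'}}\le14N^{1/(2h)}u.$$

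*Proof.* Let $q$ attain $B_k(r)$, and let $m$ be the largest power of two with $m\le r/k^2$. The points $m(1+j^2)$, $0\le j<k$, lie in $S(r)$. Since $B_k(r)\le2M$, we have $|q-\theta_1|\le4M$ at these points. By Lemma 7,
$$|q(m(1+z))-\theta_1|\le4Me^{\pi\sqrt{|z|}}\qquad(z\in\mathbb C).$$
Write $q(1+mw)-\theta_1=\sum_{i\ge1}c_iw^i$. If $|w|=h^2$, then $z=w-1+1/m$ has $|z|\le2h^2$. Since $e^{\pi\sqrt2}<86$, Cauchy's estimate gives $|c_i|\le4M\,86^hh^{-2i}$.

Let $\gamma=(86N^{1/h})^{-1}\le1/2$ and $r'=\lceil\gamma mh^2\rceil\le r$. For $t\in[r']$, the number $w=(t-1)/m$ lies in $[0,\gamma h^2]$. Therefore
$$\sum_{i\ge h}|c_i|w^i\le8M(86\gamma)^h=\frac{8M}N=\frac{8\sigma}{\sqrt n}\le8u.$$
Dropping these terms from $q$ leaves a polynomial of degree less than $h$ with value $\theta_1$ at $t=1$. Hence $B_h(r')\le9u$. Finally, $m>r/(2k^2)$ gives
$$\frac{\sigma h}{\sqrt{r'}}\le\frac{\sigma}{\sqrt{\gamma m}}\le\sqrt{172}\,N^{1/(2h)}u.\qquad∎$$

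**Upper bound.** Run Algorithm 1 with maximal order $h\ge h_*$, and work on the event of Theorem 2. Let $(k,r)$ attain $u=U_K(\theta)$.

*Case 1: $k\le h$.* By (3), the error is at most $900\sqrt{\ell_n+h^2L}\;u$.

*Case 2: $k>h$, and either $r<k^2$ or $h\ge n^{1/4}$.* In the first situation $u>\sigma$. In the second, $u\ge\sigma h/\sqrt n\ge\sigma/h$. So the error is at most $4\sigma\sqrt L\le4h\sqrt L\,u$.

*Case 3: $k>h$, $r\ge k^2$ and $h<n^{1/4}$.* Here $h<K$, so $h\ge h_*$ forces $h\ge\Lambda$. Thus $M<\infty$ and $N^{1/h}\le\log N$. Apply (3) at the pair $(h,r')$ from Lemma 10. The error is at most $C\sqrt{(\ell_n+L)\log N}\;u$. Since $n\le N^2$, we have $\ell_n\le C\log\log N$, and so
$$\sqrt{(\ell_n+L)\log N}\le C\sqrt{L\log N\log\log N}\le C'\Lambda\sqrt L\le C'h\sqrt L.$$

Taking $h=\lceil h_*\rceil\le2h_*$ gives the upper bound on $\kappa^*$.

**Lower bound.** The sequence in Theorem 3(a) with $k=1$ has $U_K\le\sigma/\sqrt r$ and is bounded by $M$. Hence $\kappa^*\ge\sqrt{\ell_n}/16$.

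Next let $k=1\vee\lfloor h_*/4\rfloor$, so that $h_*/8\le k\le K$. Let $r$ be the largest power of two with $r\le n/k^2$. Then $r>n/(2k^2)\ge k^2\ge x_k$. Take the pair (8) with $k$ in place of $K$. It satisfies
$$U_K(\theta)\le\frac{\sigma k}{\sqrt n}\le\frac\sigma{\sqrt r},\qquad U_K(\theta')\le\frac\sigma{\sqrt r}.$$

When $M<\infty$, we must check that both sequences are bounded by $M$. We have $\alpha\le\frac\sigma3k^2\sqrt{L/n}$, $4n/r\le8k^2$ and $L\le\sqrt n+\log4\le4N$. By Lemma 9,
$$\|\theta\|_\infty\vee\|\theta'\|_\infty\le\frac\sigma{24}(8k^2)^k\sqrt{L/n}\le M\,\frac{(3k)^{2k}}{12\sqrt N}.$$
If $k=1$, this is at most $M$. If $k\ge2$, then $k\le\Lambda/4$, so $2k\log(3k)\le\frac\Lambda2\log\Lambda\le\frac12\log N$, and it is again at most $M$.

Theorem 3(b) now gives $\kappa^*\ge\sqrt{x_kL}/9\ge ch_*\sqrt L$. Averaging the two lower bounds completes the proof. ∎

**Unknown $M$.** Let $M=\sigma\vee\|\theta\|_\infty$, $z=\sigma\sqrt{2\log(2n/\delta)}$ and $\hat M=\|y\|_\infty+z$. With probability at least $1-\delta$, $\|\epsilon\|_\infty\le z$. Under the conditions of Theorem 4, this implies $M\le\hat M\le M+2z\le M\sqrt n$. The corresponding quantities then satisfy $N\le\hat N\le N^2$ and $\Lambda\le\hat\Lambda\le2\Lambda$.

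Choose $h$ as the least power of two that is at least $\min\{K,\hat\Lambda,n^{1/4}\}$. On the event above, $h$ is one of the two powers of two in $[h_*,4h_*)$. A union bound over these two deterministic values gives the upper bound of Theorem 4 with probability at least $1-3\delta$.

## Appendix F: Other Omitted Proofs

**Proof of Theorem 1.** Up to sign, the Haar coefficients of $\theta$ that affect time $1$ are
$$\beta_0=\sqrt n\,\bar\theta_n,\qquad\beta_t=\sqrt t\,(\bar\theta_{t/2}-\bar\theta_t),\quad t=2,4,\dots,n.$$
For each power of two $\rho\le n$ they telescope:
$$\bar\theta_\rho=\frac{\beta_0}{\sqrt n}+\sum_{t=2\rho,4\rho,\dots,n}\frac{\beta_t}{\sqrt t}.\tag{9}$$
Let $\tilde\beta_t$ be the empirical coefficients and $\hat\beta_t$ their soft-thresholded versions. The estimate $\hat\theta_1$ is the right side of (9) with $\rho=1$ and $\hat\beta$ in place of $\beta$.

Each $\tilde\beta_t-\beta_t$ is $\sigma$-sub-gaussian, and there are $\log_2(2n)$ of them. With probability at least $1-\delta$, all are at most $3\lambda/4$ in absolute value. On this event, $|\hat\beta_t-\beta_t|\le7\lambda/4$ for all $t$.

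Fix $r$ and put $B=B_1(r)$. Then $|\beta_t|\le2B\sqrt t$ for $2\le t\le r$. Let $\rho\le r$ be the largest power of two such that $\rho=1$ or $2B\sqrt\rho\le\lambda/4$. For $2\le t\le\rho$ we get $|\tilde\beta_t|\le\lambda$, so $\hat\beta_t=0$. By (9),
$$|\hat\theta_1-\bar\theta_\rho|\le\frac{7\lambda}{4\sqrt\rho}\Big(1+\sum_{i\ge1}2^{-i/2}\Big)\le\frac{6\lambda}{\sqrt\rho}.$$
Also $|\bar\theta_\rho-\theta_1|\le B$. The fine scales thus cost $B$ in total, rather than $B$ each.

If $2\rho>r$, then $\lambda/\sqrt\rho\le\sqrt2\lambda/\sqrt r$. Otherwise, maximality gives $\lambda/\sqrt\rho<8\sqrt2B$. In both cases the error is at most $69B+9\lambda/\sqrt r$. ∎

**Proof of Corollary 5.** Let $V_t=\sup_f|\sum_{i\le t}(y_i^f-\theta_i^f)|$, which is a submartingale. We use two standard facts (Boucheron et al., 2013, Chapters 6 and 13).

- For a class of VC dimension $d$ and any $t$ fixed points, the expected supremum of the absolute Rademacher sum is $O(\sqrt{dt})$. By symmetrization, which needs only independence, $EV_t\le c_0\sqrt{dt}$ for an absolute constant $c_0$.
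- Changing one sample changes $V_t$ by at most $1$. The bounded differences inequality then gives $Ee^{\gamma(V_t-EV_t)}\le e^{\gamma^2t/8}$.

Since $\gamma c_0\sqrt{dt}\le c_0^2d+\gamma^2t/4$, we obtain $Ee^{\gamma V_t}\le e^{c_0^2d+\gamma^2t/2}$ for $\gamma>0$. Doob's inequality yields $\Pr(\max_{t\le u\wedge n}V_t>v)\le e^{c_0^2d-v^2/(2u)}$ for $u,v>0$.

Define $\xi$ with the supremum norm. If $\xi(m)>z$, then $V_t>2^imz$ for some $i\ge0$ and some $t\le2^{i+1}m$. With $w=e^{-mz^2/4}$, it follows that
$$\Pr(\xi(m)>z)\le1\wedge\Big(e^{c_0^2d}\sum_{i\ge0}w^{2^i}\Big)\le2e^{c_0^2d}e^{-mz^2/4}.$$
The last step uses a geometric series when $w\le1/2$ and is trivial otherwise. This is Lemma 6 with $\sigma^2=2$ and an extra factor $e^{c_0^2d}$, which the failure parameter $\delta e^{-c_0^2d}$ absorbs.

Lemma 8 holds coordinate-wise, and hence in the supremum norm with $\sup_fB_k(r;\theta^f)$ in place of $B_k(r)$. Apart from these two lemmas, Appendix C uses only the triangle inequality and the fact that the final projection does not increase the error. So (3) bounds $\sup_f|\hat\theta_1^f-\theta_1^f|$, with $L=\log(4/\delta)+c_0^2d$. The excess risk of $\hat f$ is at most twice this supremum. ∎
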